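\documentclass[12pt,journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algpseudocode,algorithm}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{question}{\bf Question}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\DeclareMathOperator{\ecc}{ecc}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Far Ends of Short and Wide Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bottleneck distance of Marla, Varshney, Shah, Prakash, and Gale charges a path its number of hops times its largest edge weight. In a metric, the distances to two landmark nodes give every eccentricity within a factor of two. We ask how many landmarks the bottleneck distance needs in a connected undirected network with $n$ nodes. For every constant approximation factor, however large, the worst-case answer is $\Theta(n)$. Yet for every fixed $\varepsilon>0$, $O(n^\varepsilon)$ landmarks achieve a factor $O(\log\log n)$. The lower bound uses the recently proved superexponential growth of multicolor Ramsey numbers of odd cycles, and it implies that growth for triangles.

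Both bounds have computational consequences. We give a randomized algorithm that estimates the bottleneck diameter and all eccentricities of an $m$-edge network within a factor $O(\log\log n)$ in time $O(mn^\varepsilon)$. In the distributed CONGEST model, on networks of geodesic diameter three with polynomially bounded integer weights, this takes $O(n^{1/2+\varepsilon})$ rounds, whereas any constant factor requires $\Omega(n/\log^2 n)$ rounds in the worst case.
\end{abstract}

\section{Introduction}
When the parts of a network must act together, the time they need is governed by the pairs of nodes that are hardest to connect. Marla, Varshney, Shah, Prakash, and Gale \cite{Marla} studied this effect for flow that is pipelined along a single route. They charge a route its hop count times its largest edge weight, and call the least charge between two nodes the \emph{bottleneck distance}. They compute it for all pairs, and use a quantile form of its diameter to study the speed of computation in a nervous system.

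For ordinary distances, the far ends of a network can be located without looking at all pairs. One shortest-path search gives the diameter within a factor of two. Moreover, every node is at least half a diameter away from one of two fixed nodes. Both facts come from the triangle inequality, which the bottleneck distance violates. We consider three questions about what remains.

\begin{question}
How many landmark nodes are needed for every node to have a landmark that is nearly as far from it as its farthest node?
\end{question}
\begin{question}
Can such landmarks, and an estimate of the diameter, be found in close to linear time?
\end{question}
\begin{question}
How long does a network need to estimate its own bottleneck diameter?
\end{question}

The answers depend strongly on the approximation factor $\alpha$. For every constant $\alpha$, we construct sparse networks on $n$ nodes in which $\Omega(n)$ nodes each have a private far end, so that $\Omega(n)$ landmarks are needed. For every fixed $\varepsilon>0$, on the other hand, a factor $O(\log\log n)$ is achieved by $O(n^\varepsilon)$ landmarks, which a randomized algorithm finds in time $O(mn^\varepsilon)$ on $m$ edges. When $\alpha=(\log n)^{\omega(1)}$ and $\alpha=n^{o(1/\log\log n)}$, we determine the worst-case number of landmarks to be $n^{(1+o(1))/\log_2\alpha}$. Distributed computation shows the same contrast. In networks of geodesic diameter three, a factor $O(\log\log n)$ takes $O(n^{1/2+\varepsilon})$ rounds of short messages, while every constant factor can take $\Omega(n/\log^2n)$ rounds. For the ordinary weighted diameter of such networks, $\tilde O(\sqrt n)$ rounds already give a factor $2+\varepsilon$ \cite{Ancona}.

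We know of no earlier work on these questions. The algorithms of \cite{Marla,Shinn} compute trade-offs between hops and width from each source. Rounding the weights and searching from every node gives a constant factor in time $\tilde O(mn)$. In metric spaces, landmark sets are known as furthest neighbor coresets \cite{Kluk}. Other distances without a triangle inequality have been studied, including hop-constrained distance \cite{HHZ} and directed min-distance, whose diameter can be approximated within a constant factor in subquadratic time on sparse graphs \cite{MinDist}.

Our starting point is that, at a given order of magnitude, the bottleneck distance behaves like the minimum of logarithmically many metrics. Conversely, unrelated metrics can be placed in one network without interfering. This ties landmarks to edge colorings of complete graphs with no short monochromatic odd cycle. Our lower bound uses the colorings of Steiner \cite{Steiner}, who extended the construction of OpenAI for triangles \cite{OpenAI}. Our upper bound parallels the theorem of Axenovich, Cames van Batenburg, Janzer, Michel, and Rundstr\"om \cite{Axenovich} that $k$ colors on more than $4^k$ vertices force a monochromatic odd cycle of length $O(\log k)$. Their argument starts from a given coloring, whereas an algorithm does not know which pairs are far apart. Ours combines balls of random radius \cite{LS,Bartal} with the observation that $k+1$ adaptively chosen centers suffice for one trial. Its search for one witness after another is in the spirit of \cite{Progressive}.

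\section{Landmarks for Pipelined Flow}
A \emph{network} is a connected undirected graph $G=(V,E)$ with $n\ge2$ nodes, $m$ edges, and positive edge weights. We write $G_\theta$ for the spanning subgraph formed by the edges of weight at most $\theta$. Logarithms are to base two.

\subsection{Distance and Eccentricity}
\begin{definition}[\cite{Marla}]
The \emph{bottleneck distance} $d_B(s,t)$ is the minimum, over paths from $s$ to $t$, of the number of edges times the largest edge weight. We set $d_B(s,s)=0$.
\end{definition}

The \emph{eccentricity} of $s$ is $\ecc(s)=\max_t d_B(s,t)$, and the \emph{bottleneck diameter} is the largest eccentricity. The \emph{geodesic diameter} is the diameter counted in hops. An \emph{$\alpha$-estimate} of a number $z$ is a number in $[z/\alpha,z]$.

\begin{definition}
For $\alpha\ge1$, a set $\Lambda\subseteq V$ is an \emph{$\alpha$-landmark set} if
\[
\max_{c\in\Lambda}d_B(s,c)\ge \ecc(s)/\alpha\qquad\text{for all }s\in V.
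\]
Let $\lambda(n,\alpha)$ be the least number such that every network with at most $n$ nodes has an $\alpha$-landmark set of at most that size.
\end{definition}

Let $w^*$ be the least $\theta$ for which $G_\theta$ is connected. Fix two nodes $p,p'$ that are not connected by edges of weight less than $w^*$.

\begin{proposition}\label{prop:range}
Every node $s$ satisfies $w^*\le\max\{d_B(s,p),d_B(s,p')\}\le\ecc(s)<nw^*$.
\end{proposition}
\begin{proof}
The node $s$ cannot reach both $p$ and $p'$ by edges of weight less than $w^*$. It reaches every node in fewer than $n$ hops in $G_{w^*}$.
\end{proof}

\subsection{Bottleneck Distance as a Minimum of Few Metrics}\label{sec:scales}
Fix $\beta\ge2$ and put $k=\lceil\log_\beta n\rceil+1$. For a \emph{target} $D>0$ and each \emph{scale} $0\le j<k$, define
\[
d_j(s,t)=\beta^{-j}\cdot\bigl(\text{hop distance from $s$ to $t$ in }G_{D\beta^{-j}}\bigr).
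\]
Each $d_j$ is a metric, possibly with infinite values. One breadth-first search computes $d_j(s,\cdot)$.

\begin{definition}
Fix a target $D$ and a number $\rho\ge1$. Two nodes are \emph{near} if $d_j(s,t)\le1$ for some $j$, and \emph{$\rho$-far} if $d_j(s,t)>\rho$ for all $j$. A set $S$ is \emph{$\rho$-witnessing} if, for every node $s$ that is $\rho$-far from some node, some member of $S$ is not near $s$.
\end{definition}

\begin{proposition}\label{prop:scales}
If $d_B(s,t)>\rho D$, then $s$ and $t$ are $\rho$-far. If they are not near, then $d_B(s,t)>D/\beta$.
\end{proposition}
\begin{proof}
A path with fewest hops in $G_{D\beta^{-j}}$ shows that $d_B\le D\,d_j$, which gives the first claim. For the second, suppose a path with $1\le h<n$ hops and largest weight $\theta$ has $h\theta\le D/\beta$. Put $j=\lceil\log_\beta h\rceil$, so that $h\le\beta^j<\beta h$. Then $\theta<D\beta^{-j}$, and hence $d_j(s,t)\le h\beta^{-j}\le1$.
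\end{proof}

We only need the targets in $\mathcal D=\{2^iw^*:0\le i\le\log n\}$.

\begin{lemma}\label{lem:assemble}
Suppose $S_D$ is $\rho$-witnessing for each $D\in\mathcal D$. Then $\Lambda=\{p,p'\}\cup\bigcup_D S_D$ is a $2\rho\beta$-landmark set. Moreover, let $e(s)$ be the maximum of $w^*$ and all values $D/\beta$ such that, for target $D$, some member of $S_D$ is not near $s$. Then $e(s)$ is a $2\rho\beta$-estimate of $\ecc(s)$.
\end{lemma}
\begin{proof}
The two propositions give $e(s)\le\max_{c\in\Lambda}d_B(s,c)\le\ecc(s)$. It remains to show $e(s)\ge\ecc(s)/(2\rho\beta)$. This is clear if $\ecc(s)\le\rho w^*$. Otherwise take the largest $D=2^iw^*$ with $\rho D<\ecc(s)$. Then $D\in\mathcal D$ and $D\ge\ecc(s)/(2\rho)$. For this target, $s$ is $\rho$-far from its farthest node, so $e(s)\ge D/\beta$.
\end{proof}

\section{Efficient Algorithm for Finding Landmarks}
We first describe a trial that serves any given node with small but controlled probability, and then repeat it.

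\subsection{One Trial}
Fix a target $D$, and put $\ell=\lceil\log k\rceil+2$ and $\rho=4\ell+1$. In Algorithm~\ref{alg:trial}, each node can receive one \emph{$j$-mark} at each scale $j$. The mark is either \emph{open} or \emph{closed}, and it never changes. A node is \emph{eligible} if it has no closed mark at any scale.

\begin{algorithm}
\caption{One Trial for Target $D$}\label{alg:trial}
\begin{algorithmic}[1]
\State Start with no marks.
\For{$i=1,\dots,k+1$}
  \State Let the center $c_i$ be the eligible node of least identifier; stop if there is none.
  \For{each scale $j$, independently}
    \State Compute $d_j(c_i,\cdot)$.
    \State Draw $u\in\{1,\dots,\ell\}$ with $\Pr[u\ge a]=2^{1-a}$ for $1\le a\le\ell$.
    \State Draw a mark, open or closed, by a fair coin.
    \State Give this $j$-mark to every node $v$ with $d_j(c_i,v)\le2u$ that has no $j$-mark.
  \EndFor
\EndFor
\State Output the centers.
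\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:trial}
If $s$ and $t$ are $\rho$-far, then with probability at least $16^{-k}$ some center is not near $s$.
\end{lemma}
\begin{proof}
Let $B_j=\{v:d_j(s,v)\le1\}$. Say that scale $j$ \emph{fails} if $t$ receives a closed $j$-mark, or if the first ball at scale $j$ that meets $B_j$ does not mark all of $B_j$ closed.

Suppose no scale fails in the first $k$ rounds. Then $t$ stays eligible, so all $k+1$ centers exist. If all were near $s$, two of them, $c_i$ and $c_{i'}$ with $i<i'$, would lie in the same $B_j$. The ball around $c_i$ meets $B_j$, so all of $B_j$ is closed by the end of round $i$. This contradicts the eligibility of $c_{i'}$. It therefore suffices to bound the probability that no scale fails in the first $k$ rounds.

Put $\Phi_j=0$ if scale $j$ has failed. Otherwise put $\Phi_j=2^{-a}4^{-b}$, where $a\in\{0,1\}$ indicates that $t$ has no $j$-mark, and $b\in\{0,1\}$ indicates that no node of $B_j$ has one. We claim that, given the past, a round multiplies $\Phi_j$ by at least $1-1/(2k)$ in expectation. The past determines the center $c$. The ball of radius $2\ell$ around $c$ cannot both contain $t$ and meet $B_j$, since that would give $d_j(s,t)\le4\ell+1$. Thus a nonzero $\Phi_j$ can change in only one of two exclusive cases.

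In the first case, $a=1$ and the ball may contain $t$. If it does, $\Phi_j$ doubles or vanishes with equal probability, so its expectation is unchanged.

In the second case, $b=1$ and the ball may meet $B_j$. Let $u_0\le\ell$ be the least value of $u$ for which it does. Since $B_j$ has diameter at most $2$, the ball contains $B_j$ whenever $u>u_0$. Suppose $u_0<\ell$. Given that $u\ge u_0$, with probability $1/4$ we have both $u>u_0$ and a closed mark, and then $\Phi_j$ is multiplied by $4$. So its expectation does not decrease. If $u_0=\ell$, the ball meets $B_j$ with probability $2^{1-\ell}\le1/(2k)$. This proves the claim.

The scales are independent given the past, and $\prod_j\Phi_j$ starts at $8^{-k}$. If the trial stops early, this product is already zero. After $k$ rounds its expectation is therefore at least
\[
8^{-k}\Bigl(1-\frac1{2k}\Bigr)^{k^2}\ge16^{-k}.
\]
The product is at most $1$ and vanishes if any scale has failed, so the lemma follows.
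\end{proof}

\subsection{All Eccentricities}
The full algorithm runs $\lceil3\cdot16^k\ln n\rceil$ independent trials for each $D\in\mathcal D$. It lets $S_D$ be the set of their centers, and returns $\Lambda$ and $e(\cdot)$ as in Lemma~\ref{lem:assemble}.

\begin{theorem}\label{thm:alg}
Let $\beta\ge2$. With probability at least $1-1/n$, the algorithm returns an $\alpha$-landmark set and $\alpha$-estimates of all eccentricities, where $\alpha=O(\beta\log\log n)$. It uses $O(n^{4/\log\beta}\log^3n)$ landmarks and time $O(mn^{4/\log\beta}\log^4n)$, counting arithmetic operations on weights at unit cost.
\end{theorem}
\begin{proof}
Fix a target and a node with a $\rho$-far partner. By Lemma~\ref{lem:trial}, all centers are near this node with probability at most $n^{-3}$. There are at most $n^2$ such choices, so all the sets $S_D$ are $\rho$-witnessing with probability at least $1-1/n$. Lemma~\ref{lem:assemble} then applies with $\rho=O(\log k)=O(\log\log n)$.

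For the running time, a minimum spanning tree gives $w^*,p,p'$. There are $O(16^k\log^2n)$ trials, and $16^k\le256\,n^{4/\log\beta}$. Each trial has at most $k+1$ centers and makes at most $k(k+1)$ searches. These searches also determine $e(\cdot)$.
\end{proof}

For fixed $0<\varepsilon\le1$, the choice $\beta=2^{5/\varepsilon}$ gives a factor $O(\log\log n)$ with $O(n^\varepsilon)$ landmarks in time $O(mn^\varepsilon)$. If $\beta$ tends to infinity, however slowly, the time is $m^{1+o(1)}$. The number $\max_s e(s)$ estimates the diameter within the same factor.

\section{Networks with Many Far Ends}
We now reverse Section~\ref{sec:scales} and build a network from prescribed metrics.

\subsection{Placing Several Graphs in One Network}
Let $R\ge3$ be an integer, $X$ a finite set, and $M_1,\dots,M_K$ unweighted graphs. Write $|M_j|$ for the number of vertices plus edges of $M_j$. For each $j$ take two maps $f_j^0,f_j^1:X\to V(M_j)$, and put
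\[
\delta(x,y)=\min_j\dist_{M_j}\bigl(f_j^0(x),f_j^1(y)\bigr).
\]
Let $X_j$ be the partition of $X$ according to the values of all the maps $f_i^0,f_i^1$ with $i\ge j$. We assume that $X_1$ consists of singletons.

A \emph{wire} of length $h$ is a path of $h$ edges, each of weight $R^{-K-1}$, whose interior nodes are new. Every node will belong to a \emph{side} $\sigma\in\{0,1\}$, and the interior of a wire takes the side of one of its ends. The network has five parts.
\begin{enumerate}
\item \emph{Trees.} Side $\sigma$ has a hub $z_\sigma$, and the hubs are joined by a wire of length $1$. For $1\le j\le K$, side $\sigma$ has one node of \emph{level} $j$ for each class of $X_j$. Write $v_j^\sigma(x)$ for the node of the class containing $x$, and $v_{K+1}^\sigma(x)=z_\sigma$. Each node $v_j^\sigma(x)$ is joined to its parent $v_{j+1}^\sigma(x)$ by one wire of length $R^{j+1}$.
\item \emph{Graphs.} Take a copy of each $M_j$, assign its vertices to sides arbitrarily, and replace its edges by wires of length $R^j$. Join each vertex of $M_j$ to the hub of its side by a wire of length $R^{j+1}$.
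\item \emph{Gates.} Each node $v_j^\sigma(x)$ with $j\le K$ is joined to $f_j^\sigma(x)$ by one edge of weight $R^{-j}$, called a gate of level $j$.
\item \emph{Sources and tails.} For each $x\in X$, a \emph{source} $s_x$ on side $0$ is joined to $v_1^0(x)$ by an edge of weight $R^{-K}$. A node $t_x$ on side $1$ is joined to $v_1^1(x)$ by a wire of length $R$. The interior of this wire together with $t_x$ forms the \emph{tail} $T_x$.
\item \emph{Spokes.} Every node that is neither a hub nor adjacent to one is joined to the hub of its side. This spoke has weight $R$ for nodes in tails, and weight $1$ otherwise.
\end{enumerate}
The geodesic diameter is at most three. The number of nodes and edges is
\begin{equation}\label{eq:size}
O\Bigl(\sum_{j=1}^K R^{j+1}\bigl(|X_j|+|M_j|\bigr)\Bigr).
\end{equation}
The trees keep this number small, because elements of $X$ share the long wires.

\begin{lemma}\label{lem:network}
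The network has the following properties.
\begin{enumerate}
\item[(a)] $d_B(u,v)\le4$ if neither node is a source.
\item[(b)] $d_B(u,v)\le3$ if neither node is in a tail.
\item[(c)] $d_B(s_x,u)\le\delta(x,y)+3$ for every $u\in T_y$.
\item[(d)] $d_B(s_x,t_y)\ge\min\{R,\delta(x,y)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use $\sum_{i=1}^jR^i\le\frac32R^j$. Every node other than a source reaches a hub by at most $\frac32R^{K+1}$ wire edges. Two such nodes are joined by at most $3R^{K+1}+1$ wire edges, which gives (a). For (b), pass through the hubs, using at most three edges of weight at most $1$.

For (c), suppose $\delta(x,y)$ is finite and attained by $j$. Climb from $s_x$ to level $j$, pass through the gate, cross $M_j$, and descend through $v_j^1(y)$ to $u$. All weights on this path are at most $R^{-j}$, and its number of hops is at most
\[
3+R+2\sum_{i=2}^jR^i+\delta(x,y)R^j\le\bigl(3+\delta(x,y)\bigr)R^j.
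\]

For (d), take a simple path from $s_x$ to $t_y$ with $h$ hops, largest weight $\theta$, and $h\theta<R$. It uses no spoke of $T_y$, so it runs along that entire tail and $h\ge R$. Hence $\theta<1$, and the path uses no spoke at all. Its first edge thus has weight $R^{-K}$. It follows that $\theta=R^{-j}$ for some $1\le j\le K$, and that $h<R^{j+1}$.

Having no spokes, the path traverses completely any wire that it enters. It therefore survives the deletion of all spokes, all gates of level below $j$, and all wires of length at least $R^{j+1}$. After this deletion, the component of $s_x$ lies within the subdivided $M_j$ and the subtrees rooted at level $j$, including their sources and tails. Each such subtree hangs from $M_j$ by a single gate. So the path crosses the subdivided $M_j$ from $f_j^0(x)$ to $f_j^1(y)$, and $h\theta\ge\delta(x,y)$.
\end{proof}

\subsection{Networks from Edge Colorings}
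We want $\delta(x,y)$ to be small exactly when $x\ne y$. Suppose the edges of the complete graph on $[q]=\{1,\dots,q\}$, with $q\ge2$, have $\kappa$ colors, and no monochromatic odd cycle is shorter than $R$. Take $X=[q]^L$ and $K=\kappa L$. For a position $i\in[L]$ and a color $a\in[\kappa]$, put $j=(i-1)\kappa+a$. Let $M_j$ have vertex set $[q]\times\{0,1\}$, with $(u,0)$ adjacent to $(v,1)$ when the edge $uv$ has color $a$. Put $(u,\sigma)$ on side $\sigma$, and set $f_j^\sigma(x)=(x_i,\sigma)$. We call the result the \emph{coloring network}.

\begin{lemma}\label{lem:coloring}
In the coloring network, $d_B(s_x,t_x)\ge R$ for all $x\in X$. Every pair of nodes has distance at most $4$, unless it consists of some $s_x$ and a node of $T_x$. The number of nodes and edges is
\begin{equation}\label{eq:size2}
O\Bigl(Rq^{L+2}\sum_{i=1}^L(R^\kappa/q)^i\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
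If $x_i\ne y_i$, the color of the edge $x_iy_i$ shows that $\delta(x,y)=1$. A path from $(u,0)$ to $(u,1)$ in $M_j$ gives a monochromatic closed walk of odd length. Such a walk contains an odd cycle, so $\delta(x,x)\ge R$. Lemma~\ref{lem:network} now gives the claims about distances.

For the values of $j$ belonging to position $i$, we have $|X_j|=q^{L-i+1}$ and $|M_j|\le2q^2$, and the factors $R^{j+1}$ sum to at most $2R^{i\kappa+1}$. Substituting in \eqref{eq:size} gives \eqref{eq:size2}.
\end{proof}

The sum in \eqref{eq:size2} stays bounded when $q>R^\kappa$. Colorings with so many vertices exist by a theorem of Steiner \cite[Theorem 1.7]{Steiner}. We need the following form, which is proved in the Appendix for completeness.

\begin{lemma}[after \cite{Steiner,OpenAI}]\label{lem:ramsey}
For every integer $R\ge3$ there are $\kappa$ and $q\ge2R^\kappa$ such that the complete graph on $q$ vertices has a $\kappa$-edge-coloring with no monochromatic odd cycle shorter than $R$. One may take $q$ at most a tower of twos of height $O(R)$.
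\end{lemma}

\begin{theorem}\label{thm:lower}
For all $n\ge2$ and $\alpha\ge1$,
\[
\lambda(n,\alpha)\ge n/\tau(\alpha)\qquad\text{and}\qquad\lambda(n,\alpha)=\Omega\bigl(n^{1/\log(5\alpha)}\bigr),
\]
where $\tau(\alpha)$ is a tower of twos of height $O(\alpha)$. Both bounds hold for networks with $O(n)$ edges.
\end{theorem}
\begin{proof}
Put $R=\lfloor4\alpha\rfloor+1$, so that $5\le R\le5\alpha$. In a coloring network, every node outside $T_x$ is within distance $4<\ecc(s_x)/\alpha$ of $s_x$. So an $\alpha$-landmark set meets each of the $q^L$ disjoint tails.

With the coloring of Lemma~\ref{lem:ramsey}, the size \eqref{eq:size2} is at most $CRq^{L+2}$ for an absolute constant $C$. The largest $L$ for which this is at most $n$ has $q^L\ge n/(CRq^3)$. With the trivial coloring, $q=2$ and $\kappa=1$, the size is $O(R^{L+1})$. We may then take $L=\log_Rn-O(1)$, which gives the second bound. In either case the bound is trivial if no $L\ge1$ fits.
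\end{proof}

\subsection{The Number of Landmarks}
For large $\alpha$, the exponent in the second bound is sharp. We show this with the greedy semi-ladder argument and Ramsey bound of \cite{Progressive}, and a rank argument in the manner of Alon \cite{Alon}. Let $\mathsf R_k$ be the least $N$ such that every $k$-edge-coloring of the complete graph on $N$ vertices has a monochromatic triangle.

\begin{proposition}\label{prop:ladder}
In the setting of Section~\ref{sec:scales}, every target has a $3$-witnessing set of size less than $\mathsf R_k$, and an $O(k\log n)$-witnessing set of size at most $2^{k+1}$.
\end{proposition}
\begin{proof}
For as long as possible, choose a $\rho$-far pair $(s_i,t_i)$ such that $s_i$ is near all of $t_1,\dots,t_{i-1}$. The nodes $t_i$ are distinct, and at termination they form a $\rho$-witnessing set.

Let $\rho=3$. Color each pair $a<b$ of indices by a scale $j$ with $d_j(s_b,t_a)\le1$. If $a<b<c$ were a triangle of color $j$, the sequence $s_b,t_a,s_c,t_b$ would give $d_j(s_b,t_b)\le3$. So there are fewer than $\mathsf R_k$ indices.

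For the second claim we use padded partitions \cite{Bartal}. Every metric on $n$ points has a random partition into parts of diameter at most $\rho$ that splits any given unit ball with probability at most $C\log n/\rho$, where $C$ is absolute. Take $\rho=2Ck\log n$ and one partition for each $d_j$, treating components separately. For some outcome, at least half of the indices $i$ have the unit balls around $s_i$ unsplit at all scales. Keep these indices. Number the parts, let $\pi_j(v)$ be the number of the part of $v$ at scale $j$, and put
\[
A_{ab}=\prod_{0\le j<k}\bigl(\pi_j(s_a)-\pi_j(t_b)\bigr).
\]
Then $A_{aa}\ne0$, and $A_{ab}=0$ for $b<a$, so $A$ has full rank. Expanding the product writes $A$ as a sum of $2^k$ matrices of rank at most one. Thus at most $2^k$ indices were kept.
\end{proof}

We can now answer the first question.

\begin{theorem}\label{thm:main}
The following hold as $n\to\infty$.
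\begin{enumerate}
\item[(i)] For every fixed $\alpha\ge1$, $\lambda(n,\alpha)=\Theta(n)$. There is also a constant $c>0$ such that $\lambda(n,\alpha)=n^{1-o(1)}$ for $1\le\alpha\le c\log^*n$.
\item[(ii)] For fixed $\varepsilon>0$ and $(\log\log n)^{1+\varepsilon}\le\alpha\le n^{1/\log\log n}$, $\lambda(n,\alpha)=n^{\Theta(1/\log\alpha)}$.
\item[(iii)] If $\alpha=(\log n)^{\omega(1)}$ and $\alpha=n^{o(1/\log\log n)}$, then $\lambda(n,\alpha)=n^{(1+o(1))/\log\alpha}$.
\end{enumerate}
\end{theorem}
\begin{proof}
All the lower bounds follow from Theorem~\ref{thm:lower}. In (i), choose $c$ so that $\tau(\alpha)\le\log n$ for large $n$; the upper bound $n$ is trivial.

For (ii), use Theorem~\ref{thm:alg} with $\beta=\alpha/(C\log\log n)$ and $C$ large. Then $\log\beta=\Omega(\log\alpha)$, and the logarithmic factors are absorbed because $\log n\le n^{1/\log\alpha}$.

For (iii), use Proposition~\ref{prop:ladder} and Lemma~\ref{lem:assemble} with $\beta=\alpha/(C\log^2n)$. They give $\lambda(n,\alpha)=O(n^{1/\log\beta}\log n)$. Here $\log\beta=(1-o(1))\log\alpha$ and $\log n=n^{o(1/\log\alpha)}$.
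\end{proof}

\begin{remark}
Ramsey theory cannot be avoided in (i). Proposition~\ref{prop:ladder} and Lemma~\ref{lem:assemble} give $\lambda(n,6\beta)=O(\mathsf R_k\log n)$. If $\mathsf R_k\le C^k$ held for some constant $C\ge2$, then $\beta=C^3$ would give a constant factor with $O(n^{1/3}\log n)$ landmarks. So (i) implies that $\mathsf R_k$ has no exponential upper bound, which was a problem of Erd\H{o}s until \cite{OpenAI}.
\end{remark}

\section{Limits on Constant-Factor Estimates}
\subsection{A Network Measuring Itself}
In the CONGEST model, each node initially knows its incident edges and their weights. In each synchronous round it may send $O(\log n)$ bits over every incident edge, regardless of the weight. We take the weights to be positive integers bounded by a polynomial in $n$.

\begin{theorem}\label{thm:congest}
Consider networks of geodesic diameter at most three in the CONGEST model.
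\begin{enumerate}
\item[(i)] For every fixed $\varepsilon>0$, $O(\log\log n)$-estimates of the bottleneck diameter and all eccentricities can be computed with high probability in $O(n^{1/2+\varepsilon})$ rounds.
\item[(ii)] For every fixed $\alpha\ge1$, computing an $\alpha$-estimate of the bottleneck diameter with probability at least $2/3$ requires $\Omega(n/\log^2n)$ rounds in the worst case, even with $O(n)$ edges.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), a search in $G_\theta$ is a single-source shortest-path computation with length $1$ on the edges of $G_\theta$ and length $n$ on the others. With high probability this takes $\tilde O(\sqrt n\,\Delta^{1/4}+\Delta)$ rounds at geodesic diameter $\Delta$ \cite{CM}. Binary search finds $w^*$ with $O(\log n)$ such searches. Selecting a center and broadcasting its random choices takes polylogarithmically many rounds, and each node keeps its own marks and estimate. Now apply Theorem~\ref{thm:alg} with a sufficiently large constant $\beta$.

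For (ii), we reduce from set disjointness, as is done for the ordinary diameter in \cite{FHW}. Take the coloring network from Lemma~\ref{lem:ramsey} with $R=\lfloor4\alpha\rfloor+1$ and $|X|=\Omega(n)$. Pad it to exactly $n$ nodes by attaching leaves to $z_0$ with wire edges. Multiplying all weights by $R^{K+1}$ would make them integers of size $O(n)$, so we may work with the unscaled weights.

Alice holds $A\subseteq X$ and simulates side $0$. For each $x\notin A$, she lowers the weight of the edge $s_xv_1^0(x)$ to $R^{-K-1}$. Bob holds $B\subseteq X$ and simulates side $1$. For each $x\notin B$, he lowers the weights of the spokes of $T_x$ to $1$.

If $x\notin A$, the argument for Lemma~\ref{lem:network}(a) applies to $s_x$. If $x\notin B$, the argument for (b) applies to $T_x$. Lowering weights increases no distance, so the diameter is at most $4$ when $A\cap B=\emptyset$. If $x\in A\cap B$, the argument for (d) applies unchanged to $s_x$ and $t_x$, so the diameter is at least $R>4\alpha$. An $\alpha$-estimate therefore decides disjointness, which needs $\Omega(|X|)$ bits of randomized communication \cite{KS}.

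The sides are joined only by the hub edge and by one edge for each edge of the graphs $M_j$. These are at most $1+Lq^2=O(\log n)$ edges. Simulating a round thus costs $O(\log^2n)$ bits, and the bound follows.
\end{proof}

\subsection{Centralized Computation}
We do not prove a lower bound on sequential time. We can show, however, that constant-factor eccentricities contain a batch of approximate distance queries.

\begin{proposition}
Fix $\alpha\ge1$. Given an unweighted graph $\Gamma$ with at most $m$ vertices and edges, and $m$ pairs of its vertices, one can build a network in time $O(m)$ with the following property. Any $\alpha$-estimates of its eccentricities distinguish the given pairs at distance at most $2$ from those at distance more than $5\alpha$.
\end{proposition}
\begin{proof}
Take the data of a coloring network from Lemma~\ref{lem:ramsey}, with $R=\lfloor5\alpha\rfloor+1$ and $m\le|X|\le qm$. Index the pairs as $(a_x,b_x)$, $x\in X$, with repetitions. Shift all indices $j$ up by one, and add $M_1=\Gamma$ with $f_1^0(x)=a_x$ and $f_1^1(x)=b_x$. The size is $O(m)$ by \eqref{eq:size}, and Lemma~\ref{lem:network} gives
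\[
\min\{R,\dist_\Gamma(a_x,b_x)\}\le\ecc(s_x)\le\max\{4,\dist_\Gamma(a_x,b_x)+3\}.
\]
The estimate for $s_x$ is thus at most $5$ in the first case and more than $5$ in the second.
\end{proof}

Distance oracles answer such a batch in time $m^{1+O(1/\alpha)}$ \cite{TZ}. We know of no algorithm that does so in time $m^{1+o(1)}$ for any constant $\alpha$.

\section{Conclusion}
Under the bottleneck distance, a constant fraction of the nodes can each have a far end of their own, separated from everything else by any fixed factor. This cannot happen at a sufficiently large multiple of $\log\log n$, where $n^\varepsilon$ searches estimate every eccentricity. These results concern the true diameter. The far pairs in our coloring networks are too few to affect the effective diameter of \cite{Marla}.

Two problems remain. We have placed the factor at which $n^\varepsilon$ landmarks begin to suffice only between the orders $\log^*n$ and $\log\log n$, a gap that reflects the one for Ramsey numbers of odd cycles. We also do not know whether some method other than landmarks gives a constant-factor estimate of the diameter of sparse networks in truly subquadratic time.

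\section*{Appendix: Colorings without Short Odd Cycles}
We prove Lemma~\ref{lem:ramsey}. The ideas are those of \cite{OpenAI,Steiner}, and we claim no novelty here. We use the guessing strategy of \cite{Hats}, which gives a short proof with cruder constants.

\subsection{Guessing}
Let $H\ge2$ and $r=H^{H^H}$. We claim there are maps $F,F':[H]^r\to[H]^r$ such that every $a,b\in[H]^r$ have an index $d$ with
\begin{equation}\label{eq:guess}
a_d=F_d(b)\qquad\text{or}\qquad b_d=F'_d(a).
\end{equation}
List all maps from $[H]^H$ to $[H]$ as $\phi_1,\dots,\phi_r$. Let $\bar a$ consist of the first $H$ entries of $a$, and put $F'_d(a)=\phi_d(\bar a)$. Given $b$, let $C(b)$ be the set of $c\in[H]^H$ with $\phi_d(c)\ne b_d$ for all $d$. It has fewer than $H$ elements, since otherwise some $\phi_d$ would map it onto $[H]$. List them as $c^1,c^2,\dots$, and put $F_d(b)=c^d_d$ where this is defined, and $F_d(b)=1$ elsewhere. If the second alternative in \eqref{eq:guess} never holds, then $\bar a=c^d$ for some $d$, and the first alternative holds for that $d$.

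\subsection{Excluding One More Length}
Let $g\ge3$ be odd. Suppose $\chi$ is a $\kappa$-edge-coloring of the complete graph on $[H]$ with no monochromatic odd cycle shorter than $g$. Put $t=r^3$. We build a coloring with $\kappa Ht$ colors, on between $H^{Ht/2}$ and $H^{Ht}$ vertices, with no monochromatic odd cycle shorter than $g+2$.

The vertices are words in $[H]^{Ht}$. For each $h\in[H]$ and each set $U$ of $ht$ positions, fix a maximal family $\mathcal F(U)$ of $t$-subsets of $U$ in which distinct members satisfy $|P\setminus Q|\ge r$. Each member excludes at most $(Ht+1)^{2r}$ subsets, so $|\mathcal F(U)|\ge\binom{ht}{t}(Ht+1)^{-2r}$. Form a word by placing the symbols $H,H-1,\dots,1$ in turn, each on a member of $\mathcal F(U)$, where $U$ is the set of positions still empty. The number of words is at least
\[
\frac{(Ht)!}{(t!)^H}(Ht+1)^{-2rH}\ge H^{Ht}(Ht+1)^{-(2r+1)H}\ge H^{Ht/2}.
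\]
The last step uses $Ht+1\le r^5$ and $5(2r+1)\log r\le r^3/2$, which holds since $r\ge16$.

For each pair of members of $\mathcal F(U)$, fix an order $(P,Q)$ and distinct positions $p_1,\dots,p_r\in P\setminus Q$ and $q_1,\dots,q_r\in Q\setminus P$. Given two distinct words, let $h$ be the largest symbol that they place differently. They place it on two members $P,Q$ of the same family; call the words $x$ and $y$, respectively. Apply \eqref{eq:guess} to $a=(x_{q_d})_d$ and $b=(y_{p_d})_d$, and choose one valid index and alternative. Put $i=q_d$ for the first alternative and $i=p_d$ for the second. One of $x_i,y_i$ is $h$ and the other is smaller. Give the edge $xy$ the color $(i,\chi(x_iy_i))$.

Consider an edge whose color has first component $i$, and rename its ends so that $x_i<y_i=h$. By construction:
\begin{enumerate}
\item[(1)] $x$ and $y$ place every symbol larger than $h$ identically;
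\item[(2)] $x_i$ is determined by $y$, by $i$, and by the set on which $x$ places $h$.
\end{enumerate}

We claim that every monochromatic cycle, with first color component $i$, contains two words with the same $i$th symbol. Let $y$ be a word on the cycle with the largest $i$th symbol $h$. If another word attains $h$, we are done. Otherwise, applying (1) along the cycle with $y$ removed shows that the two neighbors of $y$ place $h$ on the same set. By (2), they have the same $i$th symbol.

For a monochromatic odd cycle of length at most $g$, the $i$th symbols therefore trace a $\chi$-monochromatic closed odd walk with a repeated vertex. This walk contains an odd cycle shorter than $g$, a contradiction.

\subsection{Iteration}
Start with one color on $(2R)^{2^R}$ vertices and $g=3$, and apply the construction $R$ times. For a coloring with $q$ vertices and $\kappa$ colors, each step replaces $q^{1/\kappa}$ by at least its square root. At the end, $q\ge(2R)^\kappa\ge2R^\kappa$, and no monochromatic odd cycle is shorter than $R$. Each step increases the number of vertices by at most a bounded number of exponentiations, so $q$ is at most a tower of twos of height $O(R)$. \hfill$\square$

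\end{document}
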